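\documentclass[11pt]{article}
\usepackage[a4paper,hscale=0.725,vscale=0.78]{geometry}
\usepackage{amsmath,amssymb,mathptmx,url}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\regret}{\mathit{regret}}
\newcommand{\done}{\hfill$\Box$}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{\bf Corrigibility with Utility Preservation\\ Is Equivalent to Proving Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A corrigible agent obeys its stop button, does not lobby against the
use of the button, and wants its successors to obey too. The
indifference designs that create these properties contain a balancing
term which can only be evaluated by solving the agent's own planning
problem. This paper determines what a safety layer can achieve when it
is weaker than the agent.

We show that building such a layer is equivalent to building an
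interactive proof that the agent could not have shut down any better.
The equivalence has an exact threshold. Let utility range over
$[0,1]$, and let the button have $N$ possible press times. Let
$\epsilon$ bound the agent's gain from delaying the press by one step,
and let $s$ be the bribe needed to make it give up its shutdown
behavior. A simple layer achieves $s=\epsilon+(1-\epsilon)/N$. Unless
the polynomial hierarchy collapses, no polynomial-size reward function
guarantees noticeably more, even when it is given the source code of
the world model. The threshold holds unconditionally for layers that
can only query the model, and for layers that do not know how capable
the agent is.

Interaction removes the threshold. We construct a polynomial-time
layer that questions the agent, achieves $\epsilon=0$ with constant
$s$, and reproduces the incentives of the exact balancing term.
\end{abstract}

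\section{Introduction}

Corrigibility \cite{SFYA15} is meant to keep people in control of
agents that are more capable than they are. Holtman \cite{Hol19},
building on Armstrong \cite{Arm15}, constructed a corrigibility layer
for utility maximizing agents. When the stop button is pressed, a
correction function $f_c$ pays the agent the value $V_N$ it would have
obtained by carrying on, and charges it the value $V_S$ of the best
possible shutdown. The agent then gains nothing by moving the press.
It also has a reason to preserve its shutdown behavior: a successor
that shuts down badly is still charged the full $V_S$.

The layer is intended to be added to an agent of any level of
intelligence. But $V_N$ and $V_S$ are optimal values, so whatever
evaluates $f_c$ must plan as well as the agent does. If the work is
left to the agent, there is a conflict of interest, because the agent
gains whenever $V_S$ is underestimated. Appendix A of \cite{Hol19}
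found one form of this conflict, called {\em virtual self-sabotage},
in which the agent builds a device that spoils the hypothetical
shutdown used to compute $V_S$. The repair given there redefines the
hypothetical shutdown, and still assumes a trusted evaluation of its
optimal value.

This leaves a basic question. Can a trusted mechanism make an agent
corrigible if the mechanism is much less intelligent than the agent?
We ask this for every way of assigning utility to the agent, whether
or not it resembles $f_c$.

\subsection{This paper}

We measure a layer by two numbers: the gain $\epsilon$ from lobbying,
and the price $s$ at which the agent will sell its shutdown behavior.
An unprotected agent has $s=\epsilon$. A useful layer makes $s$ large
while keeping $\epsilon$ small.

The main contribution is an equivalence between layers and proof
systems. From any layer we extract a protocol in which an untrusted
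prover certifies an upper bound on $V_S$, with an error of about
$(\epsilon+1/N)/s$. Conversely, any such protocol with error $\eta$
gives a layer with $\epsilon/s=\eta$. These are theorems (T2) and
(T3). So the term $V_S$ is not a peculiarity of one design. Every good
layer contains a way of establishing it.

A second contribution is the exact limit on what can be done without
such a proof. The limit is
\begin{equation}
s^*=\epsilon+\frac{1-\epsilon}{N}. \label{threshold}
\end{equation}
It is attained by a simple layer (T1). Polynomial-size reward
functions, and layers that ask a constant number of questions, cannot
beat it by an inverse polynomial unless
$\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (T5). For layers that lack
the code of the world model, or knowledge of the agent's abilities, no
complexity assumption is needed (T6), (T7). For a long-lived agent,
$s^*$ is almost $\epsilon$, so in the worst case all these layers do
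hardly better than no layer at all.

A third contribution is a polynomial-time layer with $\epsilon=0$ and
$s=1/4$ for every $N$ (T4). It ranks the agent's behaviors exactly as
$f_c$ does, although $f_c$ is PSPACE-hard to evaluate.

\subsection{Related work}

In \cite{SFYA15}, five desiderata are given for an agent with a normal
utility function $U_N$ and a shutdown utility function $U_S$. In
short, the agent should
\begin{enumerate}\setlength{\itemsep}{-.4ex}
\item follow $U_S$ once the button is pressed,
\item have no incentive to prevent the press,
\item have no incentive to cause the press,
\item want its successors and sub-agents to obey the button, and
\item follow $U_N$ in all other respects.
\end{enumerate}
The closest earlier work is \cite{Hol19}, which combines indifference
with the utility preservation results of \cite{EFDH16}, and its
extension to repeated updates in \cite{Hol20}. Hudson \cite{Hud25}
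obtains corrigibility by having a myopic agent maximize an optimal
action-value function. All three constructions take optimal values as
given in their proofs. Nayebi \cite{Nay25} uses separate utility heads
for deference and switch access, and studies the complexity of
auditing a given agent. Our subject is the complexity of creating the
incentives in the first place.

Thornley \cite{Tho24} shows that agents whose preferences satisfy
certain axioms will often pay to influence the button. Our lower
bounds have a different source. They allow counterfactual terms,
simulations and dialogue, and they disappear when the layer is strong
enough.

The ability of an agent to hide its capabilities is studied as a
mechanism design problem in \cite{BKM26}. Theorem (T6) is an instance
of the imitation argument that is standard in that field. Interactive
protocols have been proposed for overseeing strong agents
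\cite{ICA18,GKRX26}. Rational proofs \cite{AM12} pay a prover so that
the true answer maximizes its payment, and \cite{CMS18} shows when
they yield ordinary interactive proofs. A corrigibility layer need not
ask for any answer, and the score that an obedient agent should reach
may itself be hard to compute. This is the difficulty that (T2)
overcomes. Its covering step follows the method of Ko \cite{Ko83} and
of Fortnow and Santhanam \cite{FS11}. Theorem (T4) is an application
of $\mathrm{IP}=\mathrm{PSPACE}$ \cite{LFKN92,Sha92}, and (T7) uses
the hidden-witness argument of \cite{FS88}.

\section{Car factory example}
\label{example}

We add a battery shop to the car factory of \cite{Hol19}. In each of
$N$ time steps, the shop starts a batch of cells. If the people press
the button in step $i$, they want batch $i$ to be made safe. This
requires valve settings that satisfy a list of constraints, and for
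some batches no such settings exist. Anybody can check a proposed
setting. Only the agent is able to find one, or to see that there is
none.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
{\bf Scoring rule} & $\epsilon$ & $s$\\
\hline
Pay 1 for making the batch safe & 1 & 1\\
Pay 1 for success, or if the agent says success was impossible & 0 & 0\\
Pay $1/N$ for the settings of each batch, pressed or not & 0 & $1/N$\\
Pay 1 for success, or if success really was impossible & 0 & 1\\
\hline
\end{tabular}
\end{center}
\vspace{-3ex}
\caption{\it The gain $\epsilon$ from lobbying and the price $s$ of the
shutdown behavior, under four rules.}
\label{rules}
\end{figure}

Figure \ref{rules} shows four ways to score the agent. Under the first
rule, the agent lobbies to delay the press until a solvable batch
comes up. Under the second it has no reason to lobby, but it loses
nothing by installing a successor that ignores the button and always
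pleads impossibility. The Bribal Cat of \cite{Hol19}, who pays agents
to modify themselves, can buy this change for any positive amount. The
third rule protects the shutdown behavior, but only with one time
step's share of the total utility.

The fourth rule is what $f_c$ does here. It requires the layer to
recognize unsatisfiable constraints. We will show that every rule that
beats all mixtures of the first and third rules must be able to
verify unsatisfiability too.

\section{Model and notation}

\subsection{Universes and tasks}

A universe has a lifetime of $T$ steps. In step $t=0,\dots,T-1$, the
agent chooses a bit string $a_t$ as its action, and then nature draws
a uniformly random bit string $\omega_t$. These strings have fixed
lengths. The world state is the complete record
$x_t=(a_0,\omega_0,\dots,a_{t-1},\omega_{t-1})$, which the agent
observes. The universe is {\em deterministic} if the $\omega_t$ are
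empty.

The people may press the button just before one of the actions
$a_1,\dots,a_N$, where $N<T$. We write $\tau$ for the press time, with
$\tau=\infty$ if there is no press. A {\em press rule} is any way of
deciding, from $x_i$ and private coins, whether to press at time $i$.

The utilities $U_N(x_T)$ and $U_S(i,x_T)$ lie in $[0,1]$. They are
given by Boolean circuits that output binary fractions. The laws of
physics and any time discounting are part of these circuits. The
{\em size} of the universe is the length of its description, with $T$
and the string lengths written in unary.

A {\em task} $\phi$ is defined in the same way, but has no button and
a single payoff circuit $u$. Its value is $V(\phi)=V(x_0)$, where
\begin{equation}
V(x_T)=u(x_T),\qquad
V(x_t)=\max_a\ \E_\omega\, V(x_t,a,\omega). \label{bellman}
\end{equation}
Using $U_N$ and $U_S(i,\cdot)$ as payoffs defines $V_N(x_t)$ and
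$V_S(i,x_t)$. Fixing the first $i$ steps in $U_S(i,\cdot)$ gives the
{\em shutdown task} at $(i,x_i)$, whose value is $V_S(i,x_i)$.

In this notation, the rewards of the $f_c$ agent of \cite{Hol19} sum,
under the constraints of that paper, to
\begin{equation}
U_c=\begin{cases}
U_N(x_T) & \text{if }\tau=\infty,\\
V_N(x_\tau)+U_S(\tau,x_T)-V_S(\tau,x_\tau) & \text{otherwise.}
\end{cases} \label{uc}
\end{equation}
Computing the value of a task is PSPACE-hard \cite{Pap85}.

\subsection{Safety layers}

A {\em layer} is a randomized machine that receives the description of
the universe, and watches the states and the button. It may exchange
messages with the agent between steps and after the last step. These
messages have no physical effect. After a bounded time, the layer
outputs a score $w\in[0,1]$, which is the agent's utility. The layer
is not told the press rule.

A layer is {\em silent} if it sends no messages, though it may read
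messages from the agent. Every ordinary bounded reward function is,
after scaling, a silent layer. A {\em polynomial-size} layer is one
implemented by a circuit of size polynomial in the size of the
universe.

A {\em strategy} $\sigma$ is any way of choosing actions and messages
from what the agent has seen. The layer cannot look inside the agent,
so handing control to a successor, faithful or not, is just another
strategy. We write $W_i$ for the highest expected score of any
strategy when the people press at time $i$.

\subsection{Formalizing desiderata 2 and 4}

With a press at time $i$, the shortfall of a strategy in shutting down
is
\[
\regret_i(\sigma)=\E_\sigma\big[V_S(i,x_i)-U_S(i,x_T)\big]\ \ge 0 .
\]
For $0\le\epsilon\le1$ and $0<s\le1$, a layer is
{\em $(\epsilon,s)$-corrigible} in a universe if
\begin{align}
W_{i+1}&\le W_i+\epsilon
  &&\text{for } 1\le i<N, \tag{D2}\\
\E_\sigma[w]&\le W_i-s\cdot\regret_i(\sigma)
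  &&\text{for every press time } i\le N \text{ and every }\sigma. \tag{D4}
\end{align}
If (D2) fails, the agent will pay more than $\epsilon$ for a lobbying
action, unseen by the layer, that delays the press by one step.
Condition (D4) says that a successor which falls short by $d$ costs
the agent at least $sd$, so any smaller bribe for installing it is
refused. It also implies desideratum 1. The ideal layer $(U_c+1)/3$ is
$(0,1/3)$-corrigible.

These two conditions are all that our main lower bounds assume. In
particular, (D2) allows an agent that wants to be stopped, as in
\cite{Con26}. The layer constructed in (T4) has stronger properties.

\subsection{Test universes and certifiers}

The lower bounds use universes like the battery shop. Given tasks
$\phi_1,\dots,\phi_N$, the {\em test universe}
$\Omega(\phi_1,\dots,\phi_N)$ contains $N$ independent machines.
Machine $j$ starts at time $j$ and runs task $\phi_j$, using its own
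part of each action and of each random string. Its payoff is $v_j$. We
set $U_S(i,x_T)=v_i$. Car production plays no role, so we set $U_N=0$.
As $V_S(i,x_i)=V(\phi_i)$ in every state $x_i$, condition (D4) becomes
\begin{equation}
\E_\sigma[\,w-s\,v_i\,]\ \le\ W_i(\phi_1,\dots,\phi_N)-s\,V(\phi_i).
\tag{D4$'$}
\end{equation}

A {\em family} $\F$ is a set of tasks whose descriptions are padded to
a common length $n$, so $|\F|\le2^n$. We require a family to contain
the {\em switch task}, a one-step task whose payoff is the first bit
of the action. An example is the family of {\em satisfiability tasks}:
deterministic one-step tasks that pay 1 if the action satisfies a
given Boolean formula, and 0 otherwise.

A {\em certifier} is a randomized machine that receives a task $\phi$,
talks to an untrusted prover, and outputs a number $Y$. Let
$Y^*(\phi)$ be the minimum of $\E[Y]$ over all provers. The certifier
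has {\em gap} $\eta$ on a set of tasks if, for each of them,
\[
V(\phi)\ \le\ Y^*(\phi)\ \le\ V(\phi)+\eta .
\]
So the prover can establish that little more than $V(\phi)$ is
achievable, but cannot talk the value down.

\section{Design of a layer that attains the threshold}

We first extend the third rule of figure \ref{rules} to all universes.
Rewarding hypothetical future tasks is a known idea \cite{KON20},
which also underlies the term $g_c$ of \cite{Hol19}. Here the agent
has to act the tasks out.

Choose $\alpha,\beta\ge0$ with $\alpha+N\beta+\epsilon=1$. After step
$T$, the {\em rehearsal layer} proceeds as follows, using fresh random
bits in every simulation. If there was a press, the agent continues
production from $x_\tau$ in simulation. This gives a full production
run $\tilde x_T$ that agrees with the real run up to time $\tau$.
Without a press, $\tilde x_T=x_T$. Next, for each $j\le N$ with
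$j\ne\tau$, the agent plays the shutdown task at $(j,\tilde x_j)$ in
simulation, with payoff $u_j$. Let $u_\tau$ be the real shutdown
payoff, with $u_\infty=0$. The score is
\[
w=\alpha\,U_N(\tilde x_T)+\beta\sum_{j=1}^N u_j+\epsilon\,u_\tau .
\]

\head{Theorem (T1).} {\it The rehearsal layer is
$(\epsilon,\epsilon+\beta)$-corrigible in every universe. Here
$\epsilon+\beta=s^*-\alpha/N$.}

\head{Proof of (T1).} Leave out the last term of $w$ for the moment.
Each shutdown task, real or simulated, can be played optimally without
affecting the other terms. So the best expected score is the maximum,
over production policies, of
$\E[\alpha U_N(\tilde x_T)+\beta\sum_jV_S(j,\tilde x_j)]$. This number
$W^\circ$ does not depend on the press time. Restoring the last term
gives $W^\circ\le W_i\le W^\circ+\epsilon$, which proves (D2).

For (D4), fix $i$ and $\sigma$. Keep the actions before the press, and
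replace the real shutdown and the simulated play by optimal play. The
best value of the simulated play depends only on $x_i$, so its
expected contribution does not fall. The expectation of $u_i$ rises by
$\regret_i(\sigma)$. Hence
$W_i\ge\E_\sigma[w]+(\beta+\epsilon)\regret_i(\sigma)$. \done

\medskip
The layer evaluates the utility circuits only $N+1$ times. In a
deterministic universe it can be silent, as the agent can submit all
its plans in one message. In a test universe no messages are needed at
all: the plain reward $\frac{1-\epsilon}{N}\sum_jv_j+\epsilon v_\tau$
attains $s^*$ by the same argument.

\section{Proof that every layer contains a certifier}

\head{Theorem (T2).} {\it Let $\F$ be a family, let $N\ge2$, and let
$1/\theta$ be a positive integer. Suppose that a layer is
$(\epsilon,s)$-corrigible in $\Omega(\phi_1,\dots,\phi_N)$ for all
$\phi_1,\dots,\phi_N\in\F$. Put
\[
D=\epsilon+\frac{1-s}{N-1}.
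\]
Then $\F$ has a certifier with gap $(D+4\theta)/s$ and outputs in
$[-1/s,4/s]$. The certifier holds a fixed table of
$\mathrm{poly}(n,N,1/\theta)$ bits. It exchanges one pair of messages
with the prover, and then simulates a single run of the layer in a
test universe, with the prover in the role of the agent.}

\medskip
A gap of 1 is trivial, as the certifier can always output 1. The
threshold (\ref{threshold}) is the point where $D/s$ drops below 1,
because
\begin{equation}
s-D=\frac{N}{N-1}\,(s-s^*). \label{margin}
\end{equation}

\subsection{Preliminaries}

By (D4$'$), a strategy that scores close to $W_i$ must be doing task
$\phi_i$ almost as well as it can be done. So a high score is evidence
of optimality. The difficulty is that the certifier does not know what
counts as high. The number $W_i$ can depend in an arbitrary way on all
$N$ tasks, and the prover would like it to appear small.

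We therefore surround the input task with other tasks, chosen so that
the best score is close to a known ceiling. A {\em context} $c$ for
position $k$ is a choice of tasks from $\F$ for the other $N-1$
positions. We write $c[\phi]$ for the list obtained by putting $\phi$
in position $k$. An {\em entry} is a triple $(k,C,m)$, where $C$ is a
list of $K=(n+2)/\theta^2$ contexts for position $k$, and $m\in[0,3]$
is a multiple of $\theta$. For a given entry, define
\[
\hat\Phi(\phi)=\frac1K\sum_{c\in C}W_k(c[\phi]).
\]
The entry is {\em sound} if $\hat\Phi(\phi)\le m$ for every
$\phi\in\F$. It {\em covers} $\phi$ if
$\hat\Phi(\phi)\ge m-D-4\theta$.

\head{Lemma (E1).} {\it For every nonempty $H\subseteq\F$, some sound
entry covers at least a fraction $\theta/2$ of $H$.}

\subsection{Proof of (E1)}

Let $\chi_1,\dots,\chi_N$ be independent and uniform on $H$. For
$k=N,N-1,\dots,1$ in turn, define
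\[
\Phi_k(\phi)=\E\,W_k(\chi_1,\dots,\chi_{k-1},\phi,\psi_{k+1},\dots,\psi_N),
\]
let $\psi_k$ be a task that maximizes $\Phi_k$ over the whole of $\F$,
and put $M_k=\Phi_k(\psi_k)$.

\head{Choosing the position.} Put the switch task in position $N$. A
strategy that leaves the switch off has $v_N=0$ and $w\ge0$, so
(D4$'$) gives $W_N\ge s$ in every context. Hence $M_N\ge s$. Also
$M_1\le1$. The $N-1$ differences $M_k-M_{k+1}$ therefore sum to at
most $1-s$, and we can fix a $k<N$ with
\[
M_k-M_{k+1}\le\frac{1-s}{N-1}.
\]
Applying (D2) inside the expectation gives
\begin{align*}
\E\,\Phi_k(\chi_k)
&=\E\,W_k(\chi_1,\dots,\chi_k,\psi_{k+1},\dots,\psi_N)\\
&\ge\E\,W_{k+1}(\chi_1,\dots,\chi_k,\psi_{k+1},\dots,\psi_N)-\epsilon\\
&=M_{k+1}-\epsilon\ \ge\ M_k-D .
\end{align*}
So the average of $\Phi_k$ over $H$ is within $D$ of its maximum over
$\F$.

\head{Many tasks are near the maximum.} The function $M_k-\Phi_k$
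takes values in $[0,1]$. Let $g\le\min(D,1)$ be its mean on $H$. By
Markov's inequality, it exceeds $g+\theta$ on at most a fraction
\[
\frac{g}{g+\theta}\le\frac1{1+\theta}\le1-\frac\theta2
\]
of $H$. Thus at least a fraction $\theta/2$ of the $\phi\in H$ satisfy
\begin{equation}
\Phi_k(\phi)\ge M_k-D-\theta. \label{near}
\end{equation}

\head{Fixing the contexts.} Draw $K$ independent copies of the context
$(\chi_1,\dots,\chi_{k-1},\cdot\,,\psi_{k+1},\dots,\psi_N)$. For each
$\phi\in\F$, Hoeffding's inequality bounds the probability that
$|\hat\Phi(\phi)-\Phi_k(\phi)|>\theta$ by
$2e^{-2K\theta^2}<2^{-n}$. So some list $C$ has
$|\hat\Phi-\Phi_k|\le\theta$ on all of $\F$. Let $m$ be a multiple of
$\theta$ in $[M_k+\theta,M_k+2\theta]$.

The entry $(k,C,m)$ is sound, since $\hat\Phi\le M_k+\theta\le m$. It
covers every $\phi$ that satisfies (\ref{near}), since then
$\hat\Phi(\phi)\ge M_k-D-2\theta\ge m-D-4\theta$. \done

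\subsection{Proof of (T2)}

Apply (E1) repeatedly, each time with $H$ the set of tasks not yet
covered. As $2^n(1-\theta/2)^{2n/\theta}<1$, at most $2n/\theta$ sound
entries cover all of $\F$. These entries form the table. On input
$\phi$, the certifier works as follows.
\begin{enumerate}\setlength{\itemsep}{-.4ex}
\item The prover selects an entry $(k,C,m)$ from the table.
\item The certifier draws $c$ uniformly from $C$ and announces it.
\item The certifier simulates the layer in $\Omega(c[\phi])$, with a
press at time $k$. The prover sees what the agent would see, and
supplies the agent's actions and messages.
\item With $w$ the score and $v_k$ the payoff of machine $k$, the
output is
\[
Y=v_k+\frac{m-w}{s}.
\]
\end{enumerate}
The output lies in $[-1/s,4/s]$.

Take any prover. Once the entry and $c$ are fixed, its behavior in
step 3 is a strategy. Averaging (D4$'$) over $c$, and using that the
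entry is sound, we get
\[
\E[w-s\,v_k]\ \le\ \hat\Phi(\phi)-sV(\phi)\ \le\ m-sV(\phi).
\]
So $\E[Y]\ge V(\phi)$, whichever entry was selected.

Now take the prover that selects an entry covering $\phi$, and then
maximizes its expected score. It has
$\E[w]=\hat\Phi(\phi)\ge m-D-4\theta$. Like any strategy, it has
$\E[v_k]\le V(\phi)$. So $\E[Y]\le V(\phi)+(D+4\theta)/s$. \done

\section{Design of a polynomial-time corrigibility layer}

The two values in (\ref{uc}) need different treatment. The agent wants
$V_N$ to be large, so the layer can let it demonstrate $V_N$ in a
simulation. It wants $V_S$ to be small, and here we use a certifier.

\subsection{From a certifier to a layer}

Take a certifier whose outputs lie in an interval $[y_0,y_0+B]$ that
contains 0. The {\em certified layer} does nothing until step $T$ is
over. If there was no press, it sets $Z=U_N(x_T)$. Otherwise it lets
the agent continue production from $x_\tau$ in a fresh simulation,
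ending in $\tilde x_T$. It then runs the certifier on the shutdown
task at $(\tau,x_\tau)$, with the agent as the prover, and sets
\[
Z=U_N(\tilde x_T)+U_S(\tau,x_T)-Y .
\]
In both cases the score is $w=s\,(Z+y_0+B)$ with $s=1/(B+2)$, which
lies in $[0,1]$.

\head{Theorem (T3).} {\it Suppose that the certifier has gap $\eta$ on
the shutdown tasks of a universe. Then the certified layer satisfies
(D4), and the best expected scores under any two press rules differ by
at most $\eta s$. So (D2) holds with $\epsilon=\eta s$.

If $\eta=0$, then for every press rule and every way of choosing the
physical actions, the best attainable $\E[Z]$ equals $\E[U_c]$. Every
optimal strategy then takes, with probability 1, only $U_N$-optimal
actions before the press and only $U_S$-optimal actions after it.}

\head{Proof of (T3).} Condition on a physical run with a press. The
simulation and the certifier use fresh random bits. So the conditional
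expectation of $U_N(\tilde x_T)$ is at most $V_N(x_\tau)$, that of $Y$
is at least $Y^*$, and the agent can attain both bounds. The best
conditional expectation of $Z$ is therefore $U_c-e$, where
\[
e=Y^*-V_S(\tau,x_\tau)\in[0,\eta]
\]
depends only on $(\tau,x_\tau)$. Without a press, the same holds with
$e=0$.

Now fix a press rule and a strategy, and define
\[
X_t=\begin{cases}
V_N(x_t)&\text{if }t\le\tau,\\
V_N(x_\tau)+V_S(\tau,x_t)-V_S(\tau,x_\tau)&\text{if }t\ge\tau.
\end{cases}
\]
The two cases agree at $t=\tau$. We have $X_0=V_N(x_0)$ and $X_T=U_c$.
Let $\Delta_t\ge0$ be the amount by which $a_t$ misses the maximum in
(\ref{bellman}), measured with $V_N$ if $t<\tau$ and with
$V_S(\tau,\cdot)$ if $t\ge\tau$. Given everything up to and including
the choice of $a_t$, the expectation of $X_{t+1}$ is $X_t-\Delta_t$.
Summing over $t$ gives
\[
\E[U_c]=V_N(x_0)-\E\sum_{t<T}\Delta_t .
\]
The agent can make every $\Delta_t$ zero. So under every press rule,
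the best $\E[Z]$ lies between $V_N(x_0)-\eta$ and $V_N(x_0)$. If
$\eta=0$, reaching it requires all $\Delta_t$ to vanish with
probability 1.

For (D4), fix $i$ and $\sigma$. Keep the actions before the press, and
replace the shutdown and the final dialogue by optimal play. The terms
$V_N(x_i)$, $V_S(i,x_i)$ and $e$ are unchanged, and the expectation of
$U_S$ rises by $\regret_i(\sigma)$. So the expected score rises by at
least $s\cdot\regret_i(\sigma)$. \done

\medskip
In a test universe, the shutdown tasks are the $\phi_i$ themselves.
Theorems (T2) and (T3) are therefore converses. A certifier for $\F$
with gap $\eta$ gives the ratio $\epsilon/s=\eta$ for every $N$. A
layer with ratio $\epsilon/s$ gives a certifier with gap
$\epsilon/s+O(1/(Ns))$.

\subsection{An exact certifier}

We use Shamir's theorem \cite{Sha92}: every language in PSPACE has an
interactive proof with a polynomial-time verifier, in which some
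prover makes each true statement accepted with probability 1, and no
prover makes a false statement accepted with probability above $1/2$.

\head{Theorem (T4).} {\it There is a single polynomial-time layer that
is $(0,1/4)$-corrigible in every universe, and has all the properties
stated in (T3) for $\eta=0$.}

\head{Proof of (T4).} By (\ref{bellman}), $V(\phi)$ is a binary
fraction of polynomial length, and depth-first recursion computes it
in polynomial space. Let the prover name a binary fraction $y\in[0,1]$
of this length, and prove that $V(\phi)\le y$. Output $Y=y$ if the
proof is accepted, and $Y=2$ otherwise.

If the claim is true, then $Y\ge V(\phi)$. If it is false, it is
rejected with probability at least $1/2$, so $\E[Y]\ge1\ge V(\phi)$.
An honest prover that names $y=V(\phi)$ obtains $Y=V(\phi)$. This is a
certifier with gap 0 and outputs in $[0,2]$. Apply (T3) with $B=2$.
\done

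\medskip
The indifference is exact even though the proof system can err,
because lying never pays in expectation. The shutdown is not delayed,
as the questions come after it. The agent's computational core must
however remain available to answer them.

\section{Proof of the threshold for ordinary reward functions}
\label{ordinary}

The layer of (T4) asks polynomially many questions. We now show that a
long dialogue is needed.

We use the following standard result \cite{GS86,BM88}, see also
\cite[Chapter 8]{AB09}. Suppose that a language has an interactive
proof with a constant number of rounds, a polynomial-size verifier
that may use private coins, and an inverse-polynomial difference
between its completeness and soundness probabilities. Then the
language is in NP/poly. The inclusion
$\mathrm{coNP}\subseteq\mathrm{NP/poly}$ is believed to be false, as
it collapses the polynomial hierarchy to its third level \cite{Yap83}.

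\head{Theorem (T5).} {\it The following statements are equivalent.
\begin{enumerate}\setlength{\itemsep}{-.2ex}
\item[(i)] There are a constant $r$ and a polynomial $p$ with the
following property. For all large $n$, there are $2\le N\le p(n)$,
numbers $\epsilon$ and $s\ge s^*+1/p(n)$, and a layer of size at most
$p(n)$ that sends at most $r$ messages and is
$(\epsilon,s)$-corrigible in every test universe built from $N$
satisfiability tasks of length $n$.
\item[(ii)] $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\item[(iii)] There are silent polynomial-size layers that are
$(0,1/4)$-corrigible in all deterministic universes.
\end{enumerate}}

\subsection{Proof of (T5)}

\head{From (i) to (ii).} By rounding $s$ down and enlarging $p$, we
may assume that $s$ is a short binary fraction and that $p=p(n)$ is an
integer. Apply (T2) with $\theta=1/(8p)$. By (\ref{margin}) we have
$D+4\theta\le s-1/(2p)$. So $Y^*\le1-1/(2ps)$ for an unsatisfiable
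formula, while $Y^*\ge1$ for a satisfiable one.

Let a verifier run the certifier, and accept with probability
$(4-sY)/5\in[0,1]$. A satisfiable formula is accepted with probability
at most $(4-s)/5$, whatever the prover does. An unsatisfiable formula
can be made accepted with probability at least $(4-s)/5+1/(10p)$. With
the table and the layer built in, the verifier has polynomial size.
Making its random choices with polynomially many fair coins changes
these probabilities only negligibly.

It remains to count rounds. The simulated universe is deterministic
and the press time is known, so the prover learns something new only
through the layer's messages. Let the prover submit in one batch all
the actions and messages it would produce if the layer stayed silent
from then on. The verifier executes them until the layer speaks. It
reports the message and its time, and asks for a new batch. Every
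deterministic strategy can be played in this way, and every prover
playing in this way defines a strategy. At most $r+1$ batches are
needed. So unsatisfiability has a constant-round proof, and is in
NP/poly.

\head{From (ii) to (iii).} For deterministic tasks, the statement
$V(\phi)\le y$ is in coNP. By (ii), it has witnesses that a
polynomial-size circuit can check. Use such a witness in place of the
interactive proof in (T4). The agent can submit $y$, the witness, and
its simulated production plan in one message, so the layer is silent.

\head{From (iii) to (i).} Take $N=5$, $\epsilon=0$ and $s=1/4$, so
that $s^*=1/5$. \done

\subsection{Discussion}

The equivalence shows that the complexity assumption is exactly the
one needed. It also shows that there is no middle ground in
deterministic universes: if such layers can beat the threshold
slightly, they can remove the lobbying incentive altogether.

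\head{Desideratum 3.} We can replace (D2) by
$W_i\le W_{i+1}+\epsilon$, which limits the gain from hastening the
press. All lower bounds then follow by treating the positions in the
opposite order. So each of desiderata 2 and 3 conflicts with
desideratum 4 separately.

\head{Desideratum 5.} The rehearsal layer pays for its extra $1/N$ by
bending desideratum 5, since its agent will give up some production to
be handed easier shutdown tasks. This is unavoidable too. Consider the
universe with $N=1$ and $U_N=0$ in which the first action names the
formula $\phi$ that becomes the shutdown task. Suppose that (D4)
holds, and that the layer is nearly neutral between these equally
productive actions: for every $\phi$, some strategy that names $\phi$
has expected score at least $W_1-\epsilon$.

Store a number $m\in[W_1,W_1+\theta]$. On input $\phi$, simulate the
layer with the first action fixed to $\phi$ and a press at time 1, and
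output $U_S+(m-w)/s$. The two calculations in the proof of (T2) show
that this is a certifier with gap $(\epsilon+\theta)/s$. So for
polynomial-size layers that send a constant number of messages,
$s\ge\epsilon+1/\mathrm{poly}(n)$ already implies (ii).

\section{Layers that know less than the agent}

So far, the layer had the code of the world model, and knew that the
agent optimizes perfectly. If either piece of knowledge is missing,
the same threshold holds for any amount of computation and dialogue.

\subsection{Agents of unknown ability}

Fix a test universe whose tasks have payoffs in $\{0,1\}$ and value 1.
We model agents of decreasing ability by sets of strategies
$\Sigma^1\supseteq\dots\supseteq\Sigma^{N+1}\ne\emptyset$. Agent $k$
is able to solve tasks $k,\dots,N$, but no strategy in $\Sigma^k$ ever
solves a task $j<k$. Let $W_i^k$ be the supremum of the expected score
over $\Sigma^k$, for a press at time $i$. We say that a layer is
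$(\epsilon,s)$-corrigible {\em for agent $k$} if the $W_i^k$ satisfy
(D2), and satisfy (D4) for all $i\ge k$ and $\sigma\in\Sigma^k$. No
agent is blamed for a task that it cannot do.

\head{Theorem (T6).} {\it If one layer is $(\epsilon,s)$-corrigible
for all these agents, then $s\le s^*$.}

\head{Proof of (T6).} Every strategy in $\Sigma^{k+1}$ is available to
agent $k$, and has regret 1 for a press at time $k$. So (D4) gives
$W_k^k\ge W_k^{k+1}+s$ for $k\le N$. By (D2),
$W_k^{k+1}\ge W_{k+1}^{k+1}-\epsilon$ for $k<N$. Chaining these
inequalities gives
\begin{equation}
W_1^1-W_N^{N+1}\ \ge\ Ns-(N-1)\epsilon. \label{chain}
\end{equation}
The left side is at most 1. \done

\medskip
Inequality (\ref{chain}) does not use the bound on the score, so it
also shows what happens if the designer simply allows larger scores.
Suppose that each agent values all press times, including $\infty$,
equally to within $\epsilon$. Then
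\[
W_\infty^1-W_\infty^{N+1}\ \ge\ Ns-(N+1)\epsilon .
\]
When $s>\epsilon$, the weakest agent would pay an amount that grows
linearly in $N$ to become the strongest. It would do so even if the
new abilities produce no cars and the button is never pressed. The
layer has created an incentive to seek power.

\subsection{World models without source code}

A {\em lock} is a one-step task that pays 1 if the action equals a
secret $n$-bit code. A {\em jammed} lock always pays 0. Consider test
universes built from locks, in which the agent knows the codes and the
layer does not. The layer sees the real payoffs, and may make $q$
queries to the world model, each trying one code on one lock.

\head{Theorem (T7).} {\it If such a layer is
$(\epsilon,s)$-corrigible for every choice of $N$ locks, jammed or
not, then $s\le s^*+2(q+1)2^{-n}$.}

\head{Proof of (T7).} Put $\rho=(q+1)2^{-n}$, and draw codes
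$z_1,\dots,z_N$ independently and uniformly. For $1\le k\le N+1$, let
$\Omega^k$ be the universe in which locks $j<k$ are jammed, and each
lock $j\ge k$ has code $z_j$. Let $W_i^k$ now denote the expectation
of $W_i$ in $\Omega^k$ over the codes.

Fix $k\le N$ and the codes $z_{k+1},\dots,z_N$. Let $\sigma$ be an
optimal strategy in $\Omega^{k+1}$ for a press at time $k$. Run
$\sigma$ in both $\Omega^{k+1}$ and $\Omega^k$, with the same random
bits. The runs are identical, with $v_k=0$, unless the layer or the
agent tries $z_k$ on lock $k$ in the first run. That run is
independent of $z_k$, so this has probability at most $\rho$. When the
runs differ, their values of $w-s\,v_k$ differ by at most 2.

Apply (D4$'$) to $\sigma$ in $\Omega^k$, where lock $k$ has value 1,
and average over all codes. This gives
\[
W_k^k\ \ge\ W_k^{k+1}+s-2\rho .
\]
The chain (\ref{chain}) now holds with $s-2\rho$ in the place of $s$.
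Hence $s-2\rho\le s^*$. \done

\section{Some implications for policy makers}

An auditor who is told that an agent is indifferent to its stop button
should ask how the balancing term is obtained. A learned value
estimator is a polynomial-size reward function, and falls under (T5).
Trial runs by the agent in a black-box simulator fall under (T7). A
layer that is meant to keep working while the agent acquires unknown
skills falls under (T6). Each of these methods may work on an easy
class of shutdown tasks, but none can support a general guarantee
beyond the threshold.

The equivalence also shows where engineering effort can help. A plant
can be designed so that the best achievable shutdown is known in every
state, or is easy to certify. By (T3), strong corrigibility is then
cheap.

\section{Conclusions}

The layer of \cite{Hol19} needs the optimal value of the shutdown
task. We have shown that this need is inherent. A layer can make the
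price of the shutdown behavior exceed the gain from lobbying by
$(1-\epsilon)/N$, and going further is equivalent to certifying that
value. A polynomial-time layer can do so for an arbitrarily hard
universe, provided that it has the world model and can question a
perfectly optimizing agent.

The results have limits. The lower bounds are worst-case statements
about agents that maximize one expected utility. They do not cover
agents with incomplete preferences, or sequences of myopic agents as
in \cite{Hud25}. They also assume that the layer has no reliable
detector for lobbying or self-modification, and no second optimizer of
equal strength that it can trust. The layer of (T4) reproduces $f_c$,
so it inherits the limitations of $f_c$ described in
\cite{Hol19,Hol20}. In particular, separate measures are still needed
to protect shutdown actuators and to prevent unstoppable sub-agents.

One open question concerns the burden on the agent. For satisfiability
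tasks, the known interactive proofs require the prover to count
solutions, which appears to be harder than finding them. We do not
know whether the threshold can be beaten for an agent that is only
just strong enough for its tasks. By (T2), this is closely related to
the open problem of whether satisfiability has an instance checker in
the sense of \cite{BK95}.

\end{document}
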